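\documentclass{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\T}{\mathcal T}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title[Why is testing a tree hard?]{Why is testing a phylogenetic tree hard? A proof by coin tossing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A proposed evolutionary tree for $n$ species can be checked against sequence data from those species. How long must the sequences be? Steel, Sz\'ekely and Mossel proved that, under a finite-state Markov model, their length must grow at least like $\log(n)$. We give a short proof of this theorem, with an explicit bound that holds for every candidate tree. By tossing coins at the leaves, we generate data from the candidate tree so that, conditional on any one of $\lfloor n/2\rfloor$ independent events, the data are distributed exactly as they would be on a different tree. The theorem then follows from the variance of a binomial random variable. We also prove the companion result that a bounded number of characters suffices under the random cluster model.
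\end{abstract}

\maketitle

\section{Introduction}

The ancestry of a set of species is usually inferred from aligned sequences, whose sites are modelled as independent runs of a Markov process on a tree \cite{fels, sem}. A basic question is how the number of sites must grow with the number $n$ of species. To reconstruct the tree, order $\log(n)$ sites are necessary, because there must be at least as many possible data sets as trees \cite{logs}. For symmetric models with suitably restricted edge lengths, this many sites are also sufficient \cite{dmr, roch}.

Steel, Sz\'ekely and Mossel \cite{ssm} asked whether fewer sites will do if one only has to accept or reject a given tree. The counting argument says nothing about this task, since there are just two possible answers. Their main theorem \cite[Theorem 3.1]{ssm} states that, for a finite-state process, order $\log(n)$ sites are nevertheless required. They also showed that for an infinite-state process, the random cluster model, the number of sites need not grow at all \cite[Theorem 3.3]{ssm}.

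Their proof of the lower bound, which is the only earlier one we know of, compares one particular tree with a random mixture of trees obtained from it by exchanging two leaves. Two lemmas convert an accurate test into a lower bound on the $l_1$ distance between the resulting distributions. This distance is then bounded above by conditioning on the worst choice of ancestral sequences, expressing it through likelihood ratios, and estimating their second moments. Related lower bounds for Ising models also proceed through a mixture and its $\chi^2$ divergence \cite{gan}.

In this paper we replace these steps by a direct simulation. At any site, a leaf can be made to behave, with a fixed positive probability, as if it were attached elsewhere in the tree, and this can be done without altering the distribution of the data. So the true tree occasionally produces an exact imitation of a false one. An accurate test must be correlated with each of many independent imitations, and a single yes/no answer cannot be. No distance between distributions has to be estimated, and the only variances that appear are those of an indicator and of a binomial variable.

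From \cite{ssm} we keep the idea of using many disjoint leaf exchanges, which leave the ancestral sequences undisturbed, and both proofs use the Cauchy--Schwarz inequality. Splitting a transition probability with a coin toss is a classical device for Markov chains \cite{num}. The form used here is closest to the `clones' of Feldman, McMillan and Talwar \cite{fmt} in differential privacy. The covariance estimate that finishes the proof is the one behind the Moore--Shannon inequalities of reliability theory (see \cite[Section 2.5]{gri}). What we add is the observation that these two tools settle the tree testing problem directly.

Section~\ref{defs} contains the definitions. The lower bound is proved in Section~\ref{fin}. So that both halves of the contrast in \cite{ssm} are covered, Section~\ref{rc} treats the random cluster model; there we follow the original argument and only shorten its combinatorial step. We end with some comments on the hypotheses.

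\section{Tests and their accuracy}
\label{defs}

Throughout, a {\em tree} is a binary phylogenetic tree: its leaves are labelled $1,\ldots,n$, and its other ({\em interior}) vertices are unlabelled and have degree $3$. We assume $n\geq 4$, since otherwise there is only one tree. A model of evolution assigns to each tree, together with parameters on its edges, a distribution for one observation. The {\em data} ${\bf u}$ consist of $k$ i.i.d.\ observations.

A {\em test} $\psi$ takes a candidate tree $\T$ and data ${\bf u}$, and returns $\psi(\T,{\bf u})\in\{{\rm true},{\rm false}\}$. It may use randomness of its own, independent of the process that generates the data. We say that $\psi$ has {\em accuracy $1-\epsilon$ at $\T$} if, for all permitted edge parameters:
\begin{itemize}
\item[(A1)] $\PP(\psi(\T,{\bf u})={\rm false})\leq\epsilon$ when ${\bf u}$ is generated on $\T$;
\item[(A2)] $\PP(\psi(\T,{\bf u})={\rm false})\geq 1-\epsilon$ when ${\bf u}$ is generated on any other tree.
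\end{itemize}
As in \cite{ssm}, $\psi$ has {\em accuracy $1-\epsilon$} if this holds at every $\T$, and {\em strong accuracy $1-\epsilon$} if, in addition, the probability in (A1) is always $0$. Logarithms are natural.

\section{Testing under two models of evolution}

\subsection{A finite-state Markov process needs order $\log(n)$ sites}
\label{fin}

Let $R$ be an irreducible, reversible rate matrix on a finite set of at least two states. Give every edge of every tree the same length $l>0$, and put $M=\exp(Rl)$. To generate one {\em site}, draw the state of some interior vertex from the equilibrium distribution of $R$ and work outwards: if a vertex has state $s$, then each of its children independently receives a state drawn from the row $M(s,\cdot)$. By reversibility, the choice of starting vertex does not matter. We observe the states at the leaves.

Define
$$\lambda=\min_{s,s',t}\frac{M(s,t)}{M(s',t)}.$$
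Irreducibility makes every entry of $M$ positive, so $\lambda>0$. Since $M$ is invertible, its rows are not all equal, so $\lambda<1$. Note that $\lambda$ depends only on $R$ and $l$.

\begin{theorem}
\label{finitestate}
Let $\epsilon<\frac12$. If a test that uses $k$ sites has accuracy $1-\epsilon$ at even one tree $\T$ with $n$ leaves, then
\begin{equation}
\label{bound}
k\ \geq\ \frac{\log(n)+2\log(1-2\epsilon)}{2\log(1/\lambda)}.
\end{equation}
In particular, any fixed accuracy greater than $\frac12$ requires $k=\Omega(\log(n))$.
\end{theorem}

\noindent{\bf Remark:} The last sentence is Theorem 3.1 of \cite{ssm}. If the edge lengths are unknown, and may take any values in a range that contains $l$, then (A1) and (A2) only become more demanding, so (\ref{bound}) still holds.

\medskip

We first show how one tree can imitate many others.

\begin{lemma}
\label{imitate}
Let $\T$ be any tree, and put $m=\lfloor n/2\rfloor$. There are trees $\T_1,\ldots,\T_m$, each different from $\T$, and a random experiment with output ${\bf u}$ and independent events $H_1,\ldots,H_m$, each of probability $\lambda^{2k}$, such that:
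\begin{itemize}
\item[(i)] ${\bf u}$ is distributed as $k$ i.i.d.\ sites on $\T$;
\item[(ii)] conditional on $H_i$, ${\bf u}$ is distributed as $k$ i.i.d.\ sites on $\T_i$.
\end{itemize}
\end{lemma}

\begin{proof}
No vertex of $\T$ is adjacent to three leaves. List the leaves so that those with a common neighbour are consecutive, and pair the $i$th leaf with the $(i+m)$th, for $i=1,\ldots,m$. Since $m\geq2$, partners have different neighbours. Form $\T_i$ by exchanging the two leaves $x,y$ of the $i$th pair. Then $\T_i\neq\T$: a leaf that branches off the $x$--$y$ path at the neighbour of $x$ is nearer to $x$ than to $y$ in $\T$, and the reverse is true in $\T_i$.

The exchanges do not affect the interior of the tree. At each of the $k$ sites, independently, generate the interior states as usual, and also the state of the unpaired leaf if there is one. Then treat each paired leaf independently, as follows. Let $s$ be the state at its neighbour in $\T$, and let $s'$ be the state at its partner's neighbour. Toss a new coin that shows heads with probability $\lambda$, and draw the state of the leaf from
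$$M(s',\cdot)\ \ \mbox{on heads},\qquad\qquad
\frac{M(s,\cdot)-\lambda M(s',\cdot)}{1-\lambda}\ \ \mbox{on tails}.$$
The second expression is a probability distribution, by the definition of $\lambda$. Let ${\bf u}$ record the leaf states. Averaged over its coin, each leaf is drawn from $M(s,\cdot)$, which proves (i).

Let $H_i$ be the event that all $2k$ coins of the $i$th pair show heads. These events have probability $\lambda^{2k}$, and they are independent because they involve disjoint sets of coins. Conditioning on $H_i$ has no effect on the interior states or on the other coins, while at every site it makes each leaf of the $i$th pair evolve from its partner's neighbour. This is exactly the process on $\T_i$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{finitestate}]
Run the test on the data of Lemma~\ref{imitate}. Let $F$ be the indicator of the event $\psi(\T,{\bf u})={\rm false}$, and put $\delta=\lambda^{2k}$. By (A1) and (A2), we have $\EE(F)\leq\epsilon$ and $\EE(F\mid H_i)\geq1-\epsilon$, so
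$$\Cov(F,{\bf 1}_{H_i})=\delta\,\bigl(\EE(F\mid H_i)-\EE(F)\bigr)\geq(1-2\epsilon)\delta.$$
The sum $N=\sum_i{\bf 1}_{H_i}$ is binomial, with variance at most $m\delta$. Adding over $i$ and applying the Cauchy--Schwarz inequality gives
$$(1-2\epsilon)m\delta\ \leq\ \Cov(F,N)\ \leq\ \sqrt{\Var(F)\Var(N)}\ \leq\ \tfrac12\sqrt{m\delta}.$$
Since $4m\geq n$, it follows that
\begin{equation}
\label{product}
(1-2\epsilon)^2\,n\,\lambda^{2k}\leq1,
\end{equation}
and taking logarithms yields (\ref{bound}).
\end{proof}

\subsection{The random cluster model needs only $O(1)$ characters}
\label{rc}

In the {\em random cluster model}, the edges $e$ of the tree are cut independently, with probabilities $p(e)$. We observe a {\em character}: the partition of the leaves according to the connected components that remain. A character is {\em homoplasy-free} on a tree if the minimal subtrees that span its blocks are pairwise vertex-disjoint. The test $\psi_H$ returns `true' exactly when all $k$ observed characters are homoplasy-free on the candidate tree. The following is Theorem 3.3 of \cite{ssm}.

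\begin{theorem}
\label{cluster}
Suppose that $0<a\leq p(e)\leq b<\frac12$ for every edge $e$, and put $q=(1-2b)/(1-b)$. For every $n$, the test $\psi_H$ has strong accuracy $1-\epsilon$ provided that
$$k\geq\frac{\log(1/\epsilon)}{aq^4}.$$
\end{theorem}

A {\em branch} at an interior vertex $v$ consists of one edge at $v$ together with everything beyond that edge. Call the branch {\em open} if it contains an uncut path from $v$ to a leaf. We need an estimate of Mossel and Steel \cite[Lemma 2.1]{ms}, and include its proof.

\begin{lemma}
\label{open}
Every branch is open with probability at least $q$.
\end{lemma}

\begin{proof}
A branch with one edge is open with probability at least $1-b\geq q$. A larger branch is open if its first edge is uncut and at least one of the two branches beyond that edge is open. By induction, this has probability at least $(1-b)(1-(1-q)^2)=q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cluster}]
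Let $\T$ generate the data. Distinct blocks of a character lie in distinct components, so $\psi_H$ always accepts $\T$.

Now take a candidate $\T'\neq\T$. Root both trees at leaf $n$, and call the set of leaves at or below a non-root vertex its {\em clade}. Each tree has $2n-3$ clades and can be recovered by ordering them by inclusion, so some clade of $\T'$ is not a clade of $\T$. Choose a smallest one, and let $w$ be its vertex in $\T'$. Then $w$ is not a leaf, and the clades $A$ and $B$ of its two children are also clades of $\T$.

In $\T$, let $v_A$ and $v_B$ be the parents of the vertices with clades $A$ and $B$. Since $A$ and $B$ are disjoint, these parents are interior vertices that lie outside the pendant subtrees on $A$ and on $B$. They are distinct, as $A\cup B$ is not a clade of $\T$. The path between them therefore has two branches hanging from each end, with disjoint leaf sets $A,A'$ at $v_A$ and $B,B'$ at $v_B$.

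The path and the four branches share no edges. Hence, by Lemma~\ref{open}, with probability at least $aq^4$ the path contains a cut edge and all four branches are open. In that case one block of the character meets both $A$ and $A'$, and a different block meets both $B$ and $B'$. In $\T'$, any path from $A$ to a leaf outside $A$ passes through $w$, and the same is true of $B$. So the subtrees of $\T'$ spanning these two blocks both contain $w$, and the character is not homoplasy-free on $\T'$. It follows that $\psi_H$ accepts $\T'$ with probability at most $(1-aq^4)^k\leq\exp(-aq^4k)\leq\epsilon$.
\end{proof}

\section{Concluding comments}

The proof of Theorem~\ref{finitestate} uses the matrix $M$ only on the edges that end in leaves. The interior sequences could have any joint distribution, even one with dependence between sites, provided that it is the same for $\T$ and for the trees $\T_i$. In particular, reversibility served only to define the model on an unrooted tree.

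Inequality (\ref{product}) also shows why the two models behave differently. Consider the symmetric process on $r$ states in which each edge resamples the state uniformly with probability $p\in(0,1)$. Here $\lambda\geq p/r$, so accuracy $1-\epsilon>\frac12$ requires
$$r\geq p\,\bigl((1-2\epsilon)^2n\bigr)^{1/(2k)}.$$
Thus, for fixed $p$ and $\epsilon$, a bounded number of sites can suffice only if the number of states grows at least as a power of $n$. The random cluster model is the limit $r\to\infty$, in which the coins never show heads.

Finally, the accuracy in the last sentence of Theorem~\ref{finitestate} is fixed as $n$ grows, as it is in the proof in \cite{ssm}. By (\ref{bound}), it is enough that $1-2\epsilon\geq n^{-c}$ for some constant $c<\frac12$. Some condition of this kind is necessary. Suppose that different trees $\T$ have different single-site distributions $p_\T$, as they do for the symmetric process, and let $d\in(0,2]$ be the least value of $\|p_{\T'}-p_\T\|_2^2$ over distinct trees with $n$ leaves. For two sites $u_1,u_2$ generated on any tree $\T'$, the statistic
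$$D={\bf 1}_{\{u_1=u_2\}}-p_\T(u_1)-p_\T(u_2)+\|p_\T\|_2^2$$
lies in $[-2,2]$ and has mean $\|p_{\T'}-p_\T\|_2^2$. Rejecting $\T$ with probability $\frac12+\frac{2D-d}{12}$ therefore gives accuracy $\frac12+\frac{d}{12}$. So two sites can beat guessing for every $n$, although by (\ref{product}) the margin is $O(n^{-1/2})$.

\begin{thebibliography}{99}

\bibitem{dmr}
Daskalakis, C., Mossel, E., Roch, S., 2006.
Optimal phylogenetic reconstruction.
Proc. 38th ACM Symposium on Theory of Computing, 159--168.

\bibitem{logs}
Erd\H{o}s, P.L., Steel, M.A., Sz\'ekely, L.A., Warnow, T., 1999.
A few logs suffice to build (almost) all trees (I).
Random Struct. Algorithms 14(2), 153--184.

\bibitem{fmt}
Feldman, V., McMillan, A., Talwar, K., 2020.
Hiding among the clones: a simple and nearly optimal analysis of privacy amplification by shuffling.
arXiv:2012.12803.

\bibitem{fels}
Felsenstein, J., 2003.
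Inferring Phylogenies.
Sinauer.

\bibitem{gan}
Gangrade, A., Nazer, B., Saligrama, V., 2020.
Limits on testing structural changes in Ising models.
arXiv:2011.03678.

\bibitem{gri}
Grimmett, G., 1999.
Percolation, second edition.
Springer.

\bibitem{ms}
Mossel, E., Steel, M., 2004.
A phase transition for a random cluster model on phylogenetic trees.
Math. Biosci. 187, 189--203.

\bibitem{num}
Nummelin, E., 1978.
A splitting technique for Harris recurrent Markov chains.
Z. Wahrsch. Verw. Gebiete 43, 309--318.

\bibitem{roch}
Roch, S., Sly, A., 2015.
Phase transition in the sample complexity of likelihood-based phylogeny inference.
arXiv:1508.01964.

\bibitem{sem}
Semple, C., Steel, M., 2003.
Phylogenetics.
Oxford University Press.

\bibitem{ssm}
Steel, M., Sz\'ekely, L., Mossel, E., 2009.
Phylogenetic information complexity: is testing a tree easier than finding it?
J. Theor. Biol. 258, 95--102. Theorem numbers refer to arXiv:0807.1756.

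\end{thebibliography}
\end{document}
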